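# The Integrated Squared Error of Birnbaum-Saunders and Lognormal Kernel Estimators for Dependent Durations When Its Mean May Be Infinite

Claude

*Autonomous unpublished manuscript*

Jin and Kawczak (2003) expanded the mean integrated squared error of the Birnbaum-Saunders (BS) and lognormal (LN) kernel estimators for independent data. That mean is infinite when the density has a positive or infinite limit at the origin. We expand the integrated squared error itself, in probability and uniformly over small bandwidths. The durations follow a stationary ergodic multiplicative model whose scale has an integrable reciprocal, and the innovation density satisfies a weak form of the original smoothness assumption. No mixing condition and no moment of the innovation are required. Under a further condition, met by independent data and standard ACD(1,1) models, an explicit data-driven bandwidth is asymptotically optimal. We then obtain the exact optimal error. Its order is $(\ln n/n)^{4/5}$ when $0<f(0+)<\infty$, and it has a random limit when the innovation density has a power singularity. For independent data, we give necessary and sufficient conditions for the rate $n^{-4/5}$.

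*Key Words:* Birnbaum-Saunders kernel; Lognormal kernel; Integrated squared error; ACD model; Stable law.

*JEL Classification Numbers:* C13, C14, C22, C41.

## 1. INTRODUCTION

Times between trades are positive, serially dependent and often very short. Since the autoregressive conditional duration (ACD) model of Engle and Russell (1998), they have usually been written as $X_j=\psi_j\varepsilon_j$, with a predictable scale $\psi_j$ and independent innovations $\varepsilon_j$. Exponential innovations give a duration density $f$ that is positive at the origin. Weibull, gamma or Burr innovations with shape below one give an unbounded density. Specification tests such as those of Fernandes and Grammig (2005) rely on kernel estimates of such densities, so the size of the estimation error matters.

Following the gamma kernels of Chen (2000), Jin and Kawczak (2003) proposed the BS and LN estimators. For independent data they derived the mean integrated squared error (MISE), the optimal bandwidth and the rate $n^{-4/5}$. Marchant et al. (2013) treated generalized BS kernels. These formulas contain $\int_0^\infty x^{-1}f(x)\,dx$, which diverges in all the cases just mentioned.

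Later work has mostly changed the estimator or the loss. Igarashi and Kakizawa (2014), Igarashi (2016) and Kakizawa (2021) reformulate the kernels and obtain MISE expansions for bounded smooth densities. Geenens (2021) bounds a weighted MISE through the Mellin transform, under moment conditions. For asymmetric kernels, Bouezmarni and Scaillet (2005) prove consistency results that allow unbounded densities. For gamma kernels, Bouezmarni and Rombouts (2010) allow mixing data, and Ouimet (2026) studies minimax rates.

For ordinary kernels, the integrated squared error (ISE) is known to be uniformly equivalent to its mean (Stone (1984), Marron and Härdle (1986)). Hall and Hart (1990) and Claeskens and Hall (2002) describe the effect of long memory. To our knowledge, no existing result determines the error of the BS and LN estimators when its mean is infinite, even for independent exponential data.

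This article determines that error. The classical formula needs three changes:

1. The sample mean of $1/X_j$ replaces $E(1/X)$, whether or not this expectation is finite.
2. A new term accounts for the part of the density below the smallest innovation.
3. Dependence of any range enters through the average of the conditional densities.

We derive from the new formula an optimal data-driven bandwidth, exact constants and limit laws. We also characterize the densities for which the rate $n^{-4/5}$ holds with independent data.

Several tools are borrowed. Mellin analysis of such estimators appears in Geenens (2021). Centering at conditional densities to obtain a martingale follows Wu and Mielniczuk (2002). Our curvature estimate adapts that of Chiu (1991), and the stable limit uses conditioning as in Durrett and Resnick (1978). The main new step is Lemma A.1. It shows that a weighted empirical measure, centered at a random truncation, has an asymptotically flat spectrum even when a single observation carries most of its squared weight.

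### 1.1. Outline of paper

Section 2 gives the estimators, the assumptions and four propositions. Section 3 checks the assumptions for common duration models, and Section 4 concludes. The propositions are proved in the Appendix.

## 2. BS AND LN KERNEL ESTIMATORS

Let $\phi_t$ be the $N(0,t)$ density. For observations $X_1,\dots,X_N$, both estimators have the form

$$\hat f_t(x)=\frac1N\sum_{j=1}^N\frac1{X_j}\,k_t\Big(\ln\frac{X_j}{x}\Big).\tag{1}$$

In terms of the bandwidth $b$ of Jin and Kawczak,

$$\text{BS: } k_t(z)=\cosh(z/2)\,\phi_t\big(2\sinh(z/2)\big),\ \ t=b;\qquad \text{LN: } k_t=\phi_t,\ \ t=4\ln(1+b).$$

Every result below holds for both kernels. We write $\|\cdot\|$ for the $L^2$ norm and put

$$ISE(t)=\|\hat f_t-f\|^2,\qquad ISE^*=\inf_{0<t\le1}ISE(t),\qquad Ag=xg'+x^2g''.$$

Limits are taken as $n\to\infty$. The sample size $N=N_n$ may be $n$, or any random integer with $\ln(N/n)=O_P(1)$. It may depend on the data in any way.

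Let $X_j=\psi_j\varepsilon_j$ with positive factors. Let $p$ be the density of $\varepsilon_j$ and $f$ that of $X_j$. We assume:

**(A1)** $p\in L^2(0,\infty)$ and $Ap\in L^2(0,\infty)$, with derivatives in the sense of distributions.

**(A2)** The sequence $(\psi_j,\varepsilon_j)$ is stationary and ergodic, and $E(1/\psi_1)<\infty$. Each $\varepsilon_j$ is independent of $\mathcal F_{j-1}=\sigma(\psi_1,\dots,\psi_j,\varepsilon_1,\dots,\varepsilon_{j-1})$.

The conditional density of $X_j$ is $f_j(x)=\psi_j^{-1}p(x/\psi_j)$. With $\varepsilon_*=\min_{j\le N}\varepsilon_j$, define

$$D=\frac1{N^2}\sum_{j=1}^N\frac1{X_j},\qquad \bar f=\frac1N\sum_{j=1}^Nf_j,\qquad f^-(x)=\frac1N\sum_{j=1}^Nf_j(x)1\{x<\psi_j\varepsilon_*\}.\tag{2}$$

Some conclusions use a third assumption:

**(A3)** $\|\bar f-f\|=o_P(D^{2/5})$.

Note: Independent data correspond to $\psi_j\equiv1$. Then (A2) and (A3) hold automatically, and $\|f^-\|^2=\int_0^{\min X_j}f^2$. Jin and Kawczak assume that $f\in C^2$ and $xf',x^2f''\in L^2$. This implies (A1), since $\|f\|\le2\|xf'\|$ by Hardy's inequality. We do not need their growth conditions at the origin. Since $1/n=O_P(D)$, the bound $\|\bar f-f\|=o_P(n^{-2/5})$ suffices for (A3).

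The summands in (1) are nonnegative, and their squared norms add up to $c_tD$ for a constant $c_t>0$. Hence $\|\hat f_t\|^2\ge c_tD$. If $E(1/X)=\infty$, the MISE is therefore infinite for every fixed sample size and bandwidth. The error itself nevertheless has a simple expansion.

**PROPOSITION 2.1 (Integrated squared error).** *Assume (A1) and (A2), and let $t_n\to0$. Then, uniformly in $0<t\le t_n$,*

$$ISE(t)=Q(t)+o_P\big(Q(t)+t^2\big),\qquad Q(t)=\Big\|\frac t2Af+(\bar f-f)-f^-\Big\|^2+\frac{D}{2\sqrt{\pi t}}.\tag{3}$$

There is no lower restriction on $t$, and uniformity allows $t$ to depend on the data.

Put $\theta=\|Af\|^2$, which is positive and finite, and $C_f=\frac54\theta^{1/5}(2\sqrt\pi)^{-4/5}$. Define

$$\hat\theta=\frac1{2\pi}\int_{|\omega|\le D^{-1/6}}\Big(\frac14+\omega^2\Big)^2\Big|\frac1N\sum_{j=1}^NX_j^{-1/2+\mathrm i\omega}\Big|^2d\omega,\qquad \hat t=\Big(\frac{D}{2\sqrt\pi\,\hat\theta}\Big)^{2/5}.\tag{4}$$

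This bandwidth uses only the observed durations.

**PROPOSITION 2.2 (Optimal bandwidth).** *Assume (A1)–(A3), and let $t_n\to0$. Then, uniformly in $0<t\le t_n$,*

$$ISE(t)=(1+o_P(1))\Big[\frac{\theta t^2}4+\frac D{2\sqrt{\pi t}}+\|f^-\|^2\Big].\tag{5}$$

*Moreover,*

$$ISE^*=(1+o_P(1))\big[C_fD^{4/5}+\|f^-\|^2\big],\qquad \frac{ISE(\hat t)}{ISE^*}\xrightarrow{P}1.\tag{6}$$

Replacing $D$ by $E(1/X)/n$ and dropping the last term of (5) gives the expansions of Jin and Kawczak, with one correction. The BS variance constant is $1/(2\sqrt\pi)$, rather than the printed $1/\sqrt{2\pi}$.

The last term cannot be dropped in general. For independent data with $f(x)=x^{-1/2}/\ln(1/x)$ near zero, it has order $1/\ln n$, while $D^{4/5}=O_P((\ln n)^{-8/5})$.

**PROPOSITION 2.3 (Rates and limit laws).** *Assume (A1)–(A3) and $N=n$.*

*(a) We have $n^{4/5}ISE^*\xrightarrow{P}C_f\{E(1/X)\}^{4/5}$, whether the limit is finite or infinite.*

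*Suppose also that $p(x)\sim c_px^{\alpha-1}$ as $x\to0$, with $c_p>0$ and $1/2<\alpha\le1$. Then $f(x)\sim c_fx^{\alpha-1}$, where $c_f=c_pE\psi_1^{-\alpha}$, and the following hold.*

*(b) If $\alpha=1$, then*

$$(n/\ln n)^{4/5}\,ISE^*\xrightarrow{P}C_f\,f(0+)^{4/5}.$$

*(c) If $\alpha<1$, then*

$$n^{(8\alpha-4)/(5\alpha)}\,ISE^*\xrightarrow{d}C_f\,S^{4/5},$$

*where $S$ is positive stable with $Ee^{-\lambda S}=\exp\{-c_f\Gamma(1-\alpha)\lambda^\alpha/\alpha\}$.*

*The same limits hold for $ISE(\hat t)$.*

The restriction $\alpha>1/2$ is necessary for $p\in L^2$. In case (c), the minimizer of the bracket in (5) has a nondegenerate limit law after scaling. No deterministic bandwidth sequence is then asymptotically optimal.

The last proposition makes no smoothness assumption.

**PROPOSITION 2.4 (The rate $n^{-4/5}$).** *Let $X_1,\dots,X_n$ be independent with an arbitrary density $f$ on $(0,\infty)$. Then $ISE^*=O_P(n^{-4/5})$ if and only if $f\in L^2$, $Af\in L^2$ and $E(1/X)<\infty$.*

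## 3. APPLICATION TO DURATION MODELS

**Innovations.** Weibull, gamma and Burr densities behave like a multiple of $x^{\alpha-1}$ at zero, and they satisfy (A1) whenever $\alpha>1/2$. The Burr density simulated by Jin and Kawczak has $\alpha=3$, so its rate is $n^{-4/5}$. For $\alpha=3/4$ the rate is $n^{-8/15}$, with a random limit. For independent unit exponential durations, $\theta=1/4$ and

$$(n/\ln n)^{4/5}ISE^*\xrightarrow{P}0.344\ldots$$

**ACD(1,1).** Let $\psi_j=\beta_0+\beta_1X_{j-1}+\beta_2\psi_{j-1}$, with $\beta_0>0$ and $\beta_1,\beta_2\ge0$. Assume (A1), $E\ln(\beta_1\varepsilon+\beta_2)<0$, and $E\varepsilon^r<\infty$ for some $r>0$. The stationary solution satisfies (A2), since it is a function of the past innovations and $\psi_j\ge\beta_0$. It also satisfies (A3), even when $EX=\infty$.

To see this, decrease $r\le1$ until $E(\beta_1\varepsilon+\beta_2)^r<1$. Then $E\psi_1^r<\infty$. Let $\psi'_j$ follow the same recursion and innovations from $\psi_1'=\beta_0$. It is independent of $\psi_1$, and $E|\psi_j-\psi_j'|^r$ decays geometrically.

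By (A1), the map $\psi\mapsto\psi^{-1}p(\cdot/\psi)$ is bounded and Lipschitz from $[\beta_0,\infty)$ to $L^2$. Thus $E\langle f_1-f,f_j-f\rangle$ decays geometrically, and a sum of $k$ consecutive terms $f_j-f$ has mean squared norm $O(k)$. Splitting partial sums into dyadic blocks gives $\|\bar f-f\|=O_P(n^{-1/2}\ln n)$.

**Long memory.** Let $\ln\psi_j$ be a stationary Gaussian sequence independent of the innovations, as in Deo et al. (2010). Suppose that its correlations are $O(k^{-\gamma})$ with $0<\gamma<1$. Under (A1), Proposition 2.1 applies for every such $\gamma$.

The Hermite expansion gives $E\langle f_1-f,f_{1+k}-f\rangle=O(k^{-\gamma})$, so (A3) holds for $\gamma>4/5$. In case (c) of Proposition 2.3, $D$ has order $n^{1/\alpha-2}$, and $\gamma>(8\alpha-4)/(5\alpha)$ suffices.

**A fixed trading period.** Let $N$ count the durations completed in a period of length $n$. If $EX<\infty$, then $N/n\to1/EX$, so this sample size is allowed. For ACD models with infinite mean, Cavaliere et al. (2024) give conditions under which the count, divided by a power of the period length, has a positive random limit in law. Such counts are allowed as well, with $n$ equal to the integer part of that power.

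## 4. CONCLUSION AND OUTLOOK

Under (A1) and (A2), the error of the BS and LN estimators has a first-order expansion even when its mean is infinite. Under (A3), the two kernels have the same optimal error to first order, and the bandwidth (4) attains it.

The limits hold in probability or in law. Optimality refers to the choice of bandwidth in (1), and other estimators can be faster at a given density. We leave open almost sure versions and the case $E(1/\psi_1)=\infty$. Specification testing would also require the second-order fluctuations of the error.

## APPENDIX

**Preliminaries.** Assume (A1) and (A2) until the proof of Proposition 2.4. With probability arbitrarily close to one, $N$ lies in one of a fixed finite number of ranges $[n',2n']$ with $n'$ of order $n$. Arguing on each range separately, we may assume $n\le N\le2n$.

Let $G$ be the distribution function of $\varepsilon_j$. Put

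$$h=\sqrt t,\qquad Y_j=\ln X_j,\qquad \rho^2=D/h+h^4\ \ge D^{4/5}.$$

Constants $C$ do not depend on $n$, $t$ or the frequency $\Omega$ used below.

The map $Ug(y)=e^{y/2}g(e^y)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. We use the Fourier transform $\int e^{\mathrm i\omega y}g(y)\,dy$ and write $s=1/2+\mathrm i\omega$. Under $U$, the operator $A$ becomes $(d/dy-1/2)^2$, with multiplier $s^2$. Thus (A1) says that $u=Up$ belongs to the Sobolev space $H^2(\mathbb R)$. Also,

$$U\hat f_t=\kappa_t*\mu,\qquad \kappa_t(z)=e^{z/2}k_t(z),\qquad \mu=\frac1N\sum_{j\le N}X_j^{-1/2}\delta_{Y_j}.$$

Let $\Pi_\Omega$ keep the frequencies $|\omega|\le\Omega$. Then $\|\Pi_\Omega\delta_y\|^2=\Omega/\pi$.

For $\zeta$ standard normal, $k_t$ is the density of $Z_t=h\zeta$ (LN) or $Z_t=2\,\mathrm{arsinh}(h\zeta/2)$ (BS). The transform of $\kappa_t$ is $m_t(\omega)=E\cosh(sZ_t)$. Since $|Z_t|\le h|\zeta|$, we have for $t\le1$

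$$|m_t|\le C,\qquad |m_t-1|\le Ct|s|^2,\qquad \lim_{t\to0}(m_t-1)/t=s^2/2.\tag{A.1}$$

The functions $h\kappa_t(h\,\cdot)$ are bounded in the Schwartz space for $h\le1$, and they tend to $\phi_1$ as $h\to0$. For BS, boundedness holds because each derivative is at most $\phi_1(\sigma)$ times a fixed polynomial in $|\sigma|$, where $\sigma=2\sinh(hz/2)/h$ and $|\sigma|\ge|z|$. Consequently,

$$\lim_{t\to0}h\|\kappa_t\|^2=\frac1{2\sqrt\pi},\qquad \int_0^\infty(1+h\omega)\,\big|\partial_\omega|m_t|^2\big|\,d\omega\le C.\tag{A.2}$$

Define

$$Tg=\frac1N\sum_{j\le N}\psi_j^{-1/2}g(\cdot-\ln\psi_j),\qquad q=u1_{(-\infty,\ln\varepsilon_*)},\qquad W=\mu-T(u-q).$$

Then $U\bar f=Tu$ and $Uf^-=Tq$. The convolution operator $T$ has norm at most $N^{-1}\sum\psi_j^{-1/2}=O_P(1)$. By the ergodic theorem, its multiplier tends to $E\psi_1^{-1/2+\mathrm i\omega}$. Dominated convergence gives

$$\|Tu-Uf\|_{H^2}\xrightarrow{P}0.\tag{A.3}$$

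On an interval $I$ of length $\ell$, Taylor's formula and the equivalence of norms on affine functions give

$$\sup_I\big(|u|+\ell|u'|\big)\le C\Big(\ell^{-1}\int_Iu+\ell^{3/2}\|u''\|_{L^2(I)}\Big).\tag{A.4}$$

Let $\psi_*$ and $X_*$ correspond to the index of $\varepsilon_*$. The probability that some $j\le2n$ has both $nG(\varepsilon_j)\le J$ and $\psi_j>B$ is at most $2JP(\psi_1>B)$. Since the $\varepsilon_j$ are independent, we obtain

$$nG(\varepsilon_*)=O_P(1),\qquad \psi_*=O_P(1),\qquad \frac1{n^2\varepsilon_*}\le4\psi_*D=O_P(D).\tag{A.5}$$

**LEMMA A.1.** *We have $D\xrightarrow{P}0$ and*

$$\sup_{\Omega>0}\frac{\big|\,\|\Pi_\Omega W\|^2-\Omega D/\pi\big|}{\Omega D+D^{4/5}}\xrightarrow{P}0.\tag{A.6}$$

*Proof.* Since $1\le N/n\le2$, we may normalize $\mu$, $T$ and $D$ by $n$ instead of $N$ in this proof.

*Step 1: a bound on the density.* For $c>0$, put

$$d(c)=\frac1n\int_c^\infty\frac{p(x)}x\,dx+\frac1{n^2c}.$$

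Apply (A.4) on $[\ln x,\ln x+\ell]$, with $x\ge c$ and $\ell\le1$. Since $p(x)=x^{-1/2}u(\ln x)$,

$$\frac{p(x)}n\le C\Big(\frac{d(c)}\ell+d(c)^{1/2}\ell^{3/2}\sup_{|I|=\ell}\|u''\|_{L^2(I)}\Big).$$

The supremum tends to zero with $\ell$. Taking $\ell=Kd(c)^{1/5}$ with $K$ arbitrarily large gives, uniformly in $n$ and $c$,

$$n^{-1}\sup_{x\ge c}p(x)=o\big(d(c)^{4/5}\big)\quad\text{as }d(c)\to0.\tag{A.7}$$

By Cauchy-Schwarz, $G(c)\le\sqrt c\,\|p1_{(0,c)}\|$ and $\int_c^\infty x^{-1}p\le\|p\|/\sqrt c$. Hence, if $nG(c)$ is a positive constant, then $n\sqrt c\to\infty$ and $d(c)\to0$.

*Step 2: a deterministic truncation.* Let $c=c_n$ be nonrandom, with $G(c)\to0$ and $d=d(c)\to0$. Then $1/n=O(d)$. Define

$$\xi_j=\frac1n\Big[X_j^{-1/2}1\{\varepsilon_j>c\}\delta_{Y_j}-U\big(f_j1_{(c\psi_j,\infty)}\big)\Big],$$

$$M^c_k=\sum_{j\le k}\xi_j,\qquad D^c=\frac1{n^2}\sum_{j\le N}\frac{1\{\varepsilon_j>c\}}{X_j}.$$

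Markov's inequality gives $D^c=O_P(d)$. We claim that, uniformly in $\Omega$,

$$\|\Pi_\Omega M^c_N\|^2=\Omega D^c/\pi+o_P(\Omega d+d^{4/5}).\tag{A.8}$$

Multiply $\xi_j$ by the predictable indicator of $\sum_{l\le j}\psi_l^{-1}\le3nE\psi_1^{-1}$. With probability tending to one, this changes no term with $j\le2n$. Now $\Pi_\Omega M_k^c$ is an $L^2$-valued martingale, and Doob's inequality gives

$$E\max_{k\le2n}\|\Pi_\Omega M^c_k\|^2\le C\Omega d.$$

Expand the square as

$$\|\Pi_\Omega M_k^c\|^2=\sum_{j\le k}\|\Pi_\Omega\xi_j\|^2+2V_k,\qquad V_k=\sum_{j\le k}\langle\Pi_\Omega M^c_{j-1},\xi_j\rangle.$$

For an $\mathcal F_{j-1}$-measurable function $g$,

$$E\big[\langle g,\xi_j\rangle^2\mid\mathcal F_{j-1}\big]\le\frac1{n^2}\int_{e^y>c\psi_j}g(y)^2f_j(e^y)\,dy\le\frac{\|g\|^2}{n^2\psi_j}\sup_{x\ge c}p(x).$$

By (A.7) and Doob's inequality, $E\max_{k\le2n}V_k^2\le o(d^{4/5})\,\Omega d$, where the $o$ term does not depend on $\Omega$.

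Fix $\delta>0$ and put $\Omega_l=\delta d^{-1/5}(1+\delta)^l$ for $l\ge0$. Chebyshev's inequality and a geometric sum show that, with probability tending to one, $|V_N|\le\delta\Omega_ld$ at every $\Omega=\Omega_l$.

Since $\sum_{j\le2n}\|f_j\|^2=O_P(n)$, the triangle inequality gives, uniformly in $\Omega$,

$$\Big(\sum_{j\le N}\|\Pi_\Omega\xi_j\|^2\Big)^{1/2}=(\Omega D^c/\pi)^{1/2}+O_P(n^{-1/2}).$$

Finally, $\|\Pi_\Omega M_N^c\|^2$ increases with $\Omega$. Passing from the grid to all $\Omega$, including $\Omega<\Omega_0$, therefore costs $(\delta O_P(1)+o_P(1))(\Omega d+d^{4/5})$. As $\delta$ is arbitrary, (A.8) follows.

*Step 3: locating the minimum.* Fix an integer $J$. Put $a_0=0$, and choose $a_k$ with $nG(a_k)=k/J^2$ for $1\le k\le J^3$. Let $E_k$ be the event that $\varepsilon_*\in(a_{k-1},a_k]$ and all other $\varepsilon_j$, $j\le N$, exceed $a_k$.

We have $P(\varepsilon_*>a_{J^3})\le e^{-J}$. The probability that one of the intervals contains two of $\varepsilon_1,\dots,\varepsilon_{2n}$ is at most $2/J$. Thus

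$$P\Big(\bigcup_kE_k\Big)\ge1-e^{-J}-2/J,$$

and it suffices to prove (A.6) on each $E_k$ for fixed $J$.

Write $d_k=d(a_k)$, which tends to zero by Step 1. With probability at least $1-2/J^2$ we have $D=D^{a_1}$, and $D^{a_1}=O_P(d_1)$. This proves $D\xrightarrow{P}0$.

We next show that

$$d_k=O_P(D)\quad\text{on }E_k.\tag{A.9}$$

Put $w=1/(n^2a_k)$ and $v=d_k-w$. On $E_k$, (A.5) gives $w=O_P(D)$. Consider the variables

$$n^{-2}\min(1,\psi_j^{-1})\,\varepsilon_j^{-1}1\{\varepsilon_j>a_k\},\qquad j\le n.$$

They lie in $[0,w]$ and their sum is at most $D$. Their conditional means add up to $(\gamma+o_P(1))v$, where $\gamma=E\min(1,\psi_1^{-1})>0$. The conditionally centered sum has variance at most $wv$. Hence

$$D\ge(\gamma+o_P(1))v-O_P(\sqrt{wv}),$$

so $v=O_P(D+w)$. This proves (A.9).

For $c\le a_k$ we also have

$$d(c)\le d_k+\frac{J+1}{n^2c},\qquad \int_c^{a_k}p^2\le\frac Jn\sup_{x\ge c}p(x).\tag{A.10}$$

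*Step 4: two cases.* Fix $L\ge1$ and put $c=1/(Ln^2d_k)$, so that $c\le a_k$.

On $E_k\cap\{\varepsilon_*>c\}$, truncation at $c$ removes no observation. Thus $D=D^c$ and

$$W=M_N^c+TU(p1_{(c,\varepsilon_*)}).$$

By (A.10), $d(c)=O(d_k)$. By (A.7), (A.9) and (A.10), the last term has norm $o_P(D^{2/5})$. Now (A.8) gives (A.6) on this event.

On $E_k\cap\{\varepsilon_*\le c\}$, we have

$$W=n^{-1}X_*^{-1/2}\delta_{\ln X_*}+M_N^{a_k}-TU(p1_{[\varepsilon_*,a_k]}),\qquad d_k\le\frac1{Ln^2\varepsilon_*}=O_P(D/L).$$

Here and in the rest of this step, the $O_P$ bounds do not depend on $L$. After applying $\Pi_\Omega$, the three terms behave as follows.

- The first has squared norm $\Omega(D-D^{a_k})/\pi$, where $D^{a_k}=O_P(D/L)$.
- The second has squared norm $O_P(L^{-4/5})(\Omega D+D^{4/5})$, by (A.8).
- The third has norm $o_P(D^{2/5})$, by (A.7) and (A.10) at the level $\varepsilon_*$, because $d(\varepsilon_*)=O_P(D)$.

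The supremum in (A.6) is therefore $O_P(L^{-2/5})+o_P(1)$ on this event. Let $n\to\infty$, then $L\to\infty$, and finally $J\to\infty$. ∎

**LEMMA A.2.** *Let $h_n\to0$. For each $h\le h_n$ we can write $q=q_1+q_2$ so that, uniformly in $h$,*

$$h^2\|q_1\|_{H^2}+\|q_2\|=o_P(\rho).$$

*Proof.* Put $a=\ln\varepsilon_*$ and $\tau=\|u\|_{H^2(-\infty,a)}$. Since $\varepsilon_*$ tends to the left endpoint of the support of $p$, we have $\tau\xrightarrow{P}0$.

Fix $K\ge1$, and let $\ell=Kh$ and $I=[a-\ell,a]$. For large $n$ we have $\ell\le1$, and (A.5) gives

$$\int_Iu\le2G(\varepsilon_*)/\sqrt{\varepsilon_*}=O_P(\sqrt D).$$

Choose a smooth cutoff $\chi$ that equals one to the left of $I$ and zero to its right, with $|\chi^{(r)}|\le C\ell^{-r}$ for $r\le2$. Set $q_1=\chi u$ and $q_2=q-q_1$. If $B$ denotes the left side of (A.4), then

$$\|q_2\|\le C\ell^{1/2}B,\qquad \|q_1\|_{H^2}\le C(\tau+\ell^{-3/2}B).$$

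By (A.4),

$$h^2\|q_1\|_{H^2}+\|q_2\|\le O_P(1)K^{-1/2}\sqrt{D/h}+CK^2\tau h^2,$$

where $O_P(1)$ does not depend on $K$ or $h$. Let $n\to\infty$ and then $K\to\infty$. ∎

**Proof of Proposition 2.1.** All estimates are uniform in $t\le t_n$.

*Bias.* Put $R=U(\frac t2Af+\bar f-f-f^-)$. Then

$$U(\hat f_t-f)=\kappa_t*W+R+\Big[\kappa_t*Tu-Tu-\frac t2UAf\Big]-T(\kappa_t*q-q).$$

The bracket has norm $o_P(t)$, by (A.1), (A.3) and dominated convergence. By (A.1) and Lemma A.2, the last term has norm $o_P(\rho)$.

*Variance.* We have

$$\|\kappa_t*W\|^2-D\|\kappa_t\|^2=\int_0^\infty|m_t(\omega)|^2\,d\big(\|\Pi_\omega W\|^2-\omega D/\pi\big).$$

Integration by parts, (A.2) and Lemma A.1 give

$$\|\kappa_t*W\|^2=\frac D{2\sqrt\pi h}+o_P(\rho^2).$$

*Cross term.* Fix $\delta>0$ and take $\Omega=\delta/h$. The parts of $Tu$, $Uf$ and $tUAf$ at frequencies above $\Omega$ have norms $o_P(h^2)$, because $u\in H^2$. The corresponding part of $Tq$ has norm $o_P(\rho)$, by Lemma A.2. Hence $\|R-\Pi_\Omega R\|=o_P(\rho)$.

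Lemma A.1 gives $\|\Pi_\Omega W\|\le(\sqrt\delta+o_P(1))\rho$. Splitting the inner product at $\Omega$, we obtain

$$|\langle\kappa_t*W,R\rangle|\le(C\sqrt\delta+o_P(1))\rho\|R\|+o_P(\rho^2).$$

Since $\delta$ is arbitrary,

$$ISE(t)=\|R\|^2+\frac D{2\sqrt\pi h}+o_P(\|R\|^2+\rho^2),$$

which is (3). ∎

**Proof of Proposition 2.2.**

*Expansion.* By (A3), $\|\bar f-f\|=o_P(\rho)$. It is therefore enough to prove

$$\langle f^-,Af\rangle=o_P(\|f^-\|)+O_P(n^{-1/2}).\tag{A.11}$$

If the support of $p$ is bounded away from zero, then $p$ is bounded. Thus $\|q\|^2\le CG(\varepsilon_*)=O_P(1/n)$, and (A.11) follows.

Otherwise $\varepsilon_*\xrightarrow{P}0$. Let $r=\sup_y\int_y^{y+1}q$, and choose $z_0$ with $P(z_0\le\ln\psi_1\le z_0+1)>0$. Positivity and the ergodic theorem give some $\gamma>0$ such that, with probability tending to one,

$$\int_{y+z_0}^{y+z_0+2}Tq\ge\gamma\int_y^{y+1}q\quad\text{for all }y.$$

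Thus $r=O_P(\|Tq\|)$. For fixed $z$, only terms with $\psi_j>e^z/\varepsilon_*$ contribute to $\int_z^{z+1}Tq$. Therefore

$$\int_z^{z+1}Tq\le e^{-z/2}\sqrt{\varepsilon_*}\,r=o_P(\|Tq\|).$$

Approximating $UAf$ in $L^2$ by bounded functions of compact support proves (A.11), and hence (5).

*Consistency of $\hat\theta$.* Take $\Omega=D^{-1/6}$ and write $\tilde A=UAU^{-1}$. Then

$$\hat\theta^{1/2}=\|\tilde A\Pi_\Omega(W-Tq+Tu)\|.$$

Lemma A.1 gives

$$\|\tilde A\Pi_\Omega W\|^2=O_P(\Omega^5D+\Omega^4D^{4/5})=o_P(1).$$

Apply Lemma A.2 with $h=1/\Omega$, for which $\rho^2\le2h^4$ when $D\le1$. It gives

$$\|\tilde A\Pi_\Omega Tq\|\le O_P(1)\big(\|q_1\|_{H^2}+\Omega^2\|q_2\|\big)=o_P(1).$$

With (A.3), these bounds show that $\hat\theta\xrightarrow{P}\theta$.

*Optimality.* The bracket in (5) is minimized at $t^*=(D/(2\sqrt\pi\theta))^{2/5}$, where it equals $C_fD^{4/5}+\|f^-\|^2$. Both $t^*$ and this minimum tend to zero in probability, and $\hat t/t^*\xrightarrow{P}1$.

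It remains to exclude large $t$. Fix $\Omega$ with $\Pi_\Omega Uf\ne0$. Lemma A.1, (A.3) and $\|q\|\xrightarrow{P}0$ give $\|\Pi_\Omega(\mu-Uf)\|\xrightarrow{P}0$. Thus, uniformly in $t\le1$,

$$ISE(t)^{1/2}\ge\|\Pi_\Omega(\kappa_t*Uf-Uf)\|-o_P(1).$$

The norm on the right is continuous in $t$. It is positive because $m_t$ is analytic and nonconstant. The ISE is therefore bounded away from zero on each $[\eta,1]$, with probability tending to one. Using (5) with $t_n\to0$ slowly enough proves (6). ∎

**Proof of Proposition 2.3.**

*Part (a).* The ergodic theorem gives $nD\to E(1/X)$. By (6), this settles the infinite case. In the finite case $E(1/\varepsilon)<\infty$, and Cauchy-Schwarz gives

$$v:=\int q\le\Big(G(\varepsilon_*)\int_0^{\varepsilon_*}\frac{p(x)}x\,dx\Big)^{1/2}=o_P(n^{-1/2}).$$

Apply (A.4) on intervals of length $v^{2/5}$ to the left of $\ln\varepsilon_*$. This gives $\sup q\le Cv^{3/5}$. Hence $\|q\|^2\le Cv^{8/5}=o_P(n^{-4/5})$, and (6) applies.

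*Parts (b) and (c).* Since $u$ is bounded and $\alpha>1/2$, we have $p(x)\le Cx^{\alpha-1}$ for all $x$. Dominated convergence gives $f(x)\sim c_fx^{\alpha-1}$. By (A.5),

$$\|q\|^2=O_P\big(G(\varepsilon_*)^2/\varepsilon_*\big)=O_P(D).$$

Thus $ISE^*=(1+o_P(1))C_fD^{4/5}$, and it remains to find the limit of $D$.

Put $\Lambda(v)=-\ln Ee^{-v/\varepsilon}$. We have

$$1-Ee^{-v/\varepsilon}=v\int_0^\infty e^{-vz}G(1/z)\,dz.$$

As $v\to0$, this gives $\Lambda(v)\sim c_pv\ln(1/v)$ if $\alpha=1$, and $\Lambda(v)\sim c_p\Gamma(1-\alpha)v^\alpha/\alpha$ if $\alpha<1$.

Fix $\lambda>0$, and take $v=\lambda/(n\ln n)$ or $v=\lambda n^{-1/\alpha}$, respectively. The ratio $\Lambda(v/\psi)/\Lambda(v)$ tends to $\psi^{-\alpha}$ locally uniformly. By concavity it is at most $\max(1,1/\psi)$. The ergodic theorem therefore gives

$$\sum_{j\le n}\Lambda(v/\psi_j)\to\Lambda_\infty:=\begin{cases}c_f\lambda,&\alpha=1,\\ c_f\Gamma(1-\alpha)\lambda^\alpha/\alpha,&\alpha<1.\end{cases}$$

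The process $\exp\sum_{j\le k}\{\Lambda(v/\psi_j)-v/X_j\}$ is a martingale with mean one. Stop it just before the predictable sum $\sum\Lambda(v/\psi_j)$ exceeds $\Lambda_\infty+1$. The stopped martingale is uniformly bounded, and stopping before $n$ has probability tending to zero. Hence

$$E\exp\Big(-v\sum_{j\le n}1/X_j\Big)\to e^{-\Lambda_\infty}.$$

So $nD/\ln n\xrightarrow{P}c_f=f(0+)$ in case (b), and $n^{2-1/\alpha}D\xrightarrow{d}S$ in case (c). The statements about $\hat t$ follow from (6). ∎

**Proof of Proposition 2.4.** Sufficiency follows from Proposition 2.3(a). Conversely, suppose that $ISE^*=O_P(n^{-4/5})$. Then $u=Uf\in L^2$. Choose $B$ such that, for large $n$ and with probability at least $1/2$, some $t\le1$ has $ISE(t)\le B^2n^{-4/5}$.

*Small bandwidths.* Fix a compact interval $I$ with $\gamma=E[X^{-1}1\{\ln X\in I\}]/\pi>0$. Let $\Omega=Kn^{1/5}$, where $\gamma K>8B^2$. Condition on the set of indices with $Y_j\in I$ and on all observations outside that set. Let $\mu_0$ be the conditional mean of $\mu$, and put $Z=\Pi_\Omega(\mu-\mu_0)$.

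Suppose that $g=\Pi_\Omega g$ and $\|g\|=1$. Then $\sup|g|\le\sqrt\Omega$ and $\int g^2u\le\sqrt\Omega\,\|u\|$. Conditionally, $\langle Z,g\rangle$ is thus a sum of independent centered terms bounded by $C\sqrt\Omega/n$, with total variance at most $C\sqrt\Omega/n$.

The same variance bound shows that the off-diagonal part of $\|Z\|^2$ has variance $O(\Omega^{3/2}/n^2)$. The law of large numbers for the diagonal part then gives

$$\|Z\|^2=(\gamma+o_P(1))\Omega/n.$$

By (A.1), there is $\delta>0$ such that $|m_t|\ge1/2$ on $[-\Omega,\Omega]$ whenever $t\le\delta/\Omega^2$. For these $t$, division by $m_t$ gives

$$ISE(t)^{1/2}\ge\tfrac12\|Z+g_t\|.$$

Here $g_t=\Pi_\Omega\mu_0-u_t$, and $u_t$ is obtained from $\Pi_\Omega u$ through the multiplier $1/m_t$. The function $g_t$ is fixed by the conditioning.

Since $|Z_t-Z_{t'}|\le|\sqrt t-\sqrt{t'}|\,|\zeta|$, we have $\|g_t-g_{t'}\|\le C\Omega|\sqrt t-\sqrt{t'}|$. So $n$ of these functions approximate all the others within $O(1/n)$. For each nonzero one,

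$$\|Z+g_t\|\ge\|Z\|-\big|\langle Z,g_t/\|g_t\|\rangle\big|.$$

By Bernstein's inequality, these $n$ inner products are all at most $\Omega^{3/8}n^{-1/2}$ in absolute value, with probability tending to one. Therefore

$$\inf_{t\le\delta/\Omega^2}ISE(t)\ge(\gamma K/4+o_P(1))\,n^{-4/5}.$$

Thus, with probability at least $1/3$ for large $n$, the bound $ISE(t)\le B^2n^{-4/5}$ holds at some $t\ge\delta K^{-2}n^{-2/5}$.

*Smoothness.* For $\varphi\in C_c^\infty(\mathbb R)$, put $\varphi^t(y)=\int\kappa_t(z)\varphi(y+z)\,dz$. The total variation of $e^{-y/2}\varphi^t(y)$ is at most $Ee^{Z_t}$ times that of $e^{-y/2}\varphi(y)$. The Kolmogorov-Smirnov bound therefore gives, uniformly in $t\le1$,

$$\langle\kappa_t*\mu-u,\varphi\rangle=\langle u,\varphi^t-\varphi\rangle+O_P(n^{-1/2}).\tag{A.12}$$

We have $\kappa_t*u\ne u$ for every $t$. By compactness, finitely many test functions in (A.12) show that the ISE stays away from zero on each $[\eta,1]$, with probability tending to one.

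For any fixed $\varphi$, there are consequently numbers $t_n\to0$ with $t_n\ge\delta K^{-2}n^{-2/5}$ and

$$|\langle u,\varphi^{t_n}-\varphi\rangle|\le(B\|\varphi\|+o(1))\,n^{-2/5}.$$

Divide by $t_n$ and use (A.1) to obtain

$$|\langle u,(d/dy+1/2)^2\varphi\rangle|\le2BK^2\delta^{-1}\|\varphi\|.$$

The constant does not depend on $\varphi$. Hence $(d/dy-1/2)^2u\in L^2$, that is, $Af\in L^2$. Now (A1)–(A3) hold, and Proposition 2.3(a) forces $E(1/X)<\infty$. ∎
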